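\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DBN}{\operatorname{DBN}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Kernel Programs and Sharp Approximation Errors\\ of Deep Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the maximal Kullback-Leibler approximation error of a deep belief network (DBN) with $l$ hidden layers of width $n$ up to a vanishing additive term. It equals $n-\log_2(e\,n^2l\ln(nl))+o(1)$ bits, from polylogarithmic depth on and for as long as this expression tends to infinity. We also show that, from polynomial to subexponential depth, DBNs approximate all distributions with $\Theta(nl\log l)$ support points arbitrarily well, with a constant that is optimal up to a factor of two. These submodels give an error bound for each individual target. Under Dirichlet priors the resulting bound on the expected error decays exponentially with the depth, whereas earlier bounds decay logarithmically.
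\end{abstract}

\section{Introduction}

A \emph{deep belief network} (DBN)~\cite{HOT} generates a binary vector by sampling from a restricted Boltzmann machine (RBM) and passing the sample through a stack of stochastic layers. We ask how much approximation error remains when the stack is too short to reach every distribution.

The model $\DBN_{n,l}$, with $l$ hidden layers of width $n$, consists of the marginals on $h^0$ of the distributions
\begin{align}
P(h^0,\ldots,h^l)&=P(h^{l-1},h^l)\prod_{k=1}^{l-1}P(h^{k-1}|h^k),\qquad h^0,\ldots,h^l\in\{0,1\}^n,\\
P(h^{l-1},h^l)&\propto\exp(h^lW^lh^{l-1}+\theta^{l-1}h^{l-1}+\theta^lh^l),\\
P(h^{k-1}|h^k)&\propto\exp(h^kW^kh^{k-1}+\theta^{k-1}h^{k-1}).\label{kernel}
\end{align}
It has $d=ln^2+(l+1)n$ real parameters. If $\Kcal_{n,n}$ denotes the set of kernels~\eqref{kernel}, then $\DBN_{n,l}=\RBM_{n,n}\cdot\Kcal_{n,n}^{l-1}$. We write $\log$ for the binary logarithm and measure divergences and entropies $H$ in bits. The approximation error at $p$ and the maximal error are
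\[
D(p\|\DBN_{n,l})=\inf_{q\in\DBN_{n,l}}D(p\|q),\qquad D_{n,l}=\sup_pD(p\|\DBN_{n,l}).
\]
Neither changes if the model is replaced by its closure $\overline{\DBN_{n,l}}$.

Sutskever and Hinton~\cite{SH} proved universal approximation for width $n+1$, and Smirnov~\cite{Smirnov} recently upgraded this to exact representation of positive distributions. Le~Roux and Bengio~\cite{LB} and Mont\'ufar and Ay~\cite{MA} reached width $n$ and depth of order $2^n/n$; see~\cite{Merkh} for an overview. For smaller depths, Mont\'ufar and Morton~\cite{MM} found partition models inside $\overline{\DBN_{n,l}}$. They deduced $D_{n,l}\le n-K$, where $K$ is about $\log(2l\log l)$ for suitable $l$, together with a bound on the expected error under Dirichlet priors. The best later bound that we know is due to Mont\'ufar~\cite[Theorem~2]{M14}, and for binary units it reads
\begin{equation}\label{old}
D_{n,l}\le\max\{n-\log(nl),0\}+O(1).
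\end{equation}
The review~\cite{MRA} points out the lack of lower bounds for such models.

Our main result, Theorem~\ref{main}, is the formula
\[
D_{n,l}=n-\log\big(e\,n^2l\ln(nl)\big)+o(1).
\]
It lowers~\eqref{old} by $\log n+\log\log(nl)+O(1)$. In terms of depth this saves a factor of order $n\log(nl)$, and no further constant factor can be saved. Theorems~\ref{supports} and~\ref{expected} improve the accompanying results of~\cite{MM} on support sets and expected errors.

The proofs draw on the following earlier ideas.
\begin{itemize}
\item Probability sharing comes from~\cite{SH}. Letting different units of one layer act on different states comes from~\cite{LB}.
\item Cutting a truth table into short rows and treating equal rows together is Lupanov's method~\cite{Lup}. Storing tables in the weights of threshold gates goes back to Nechiporuk~\cite{Nec} and Lupanov~\cite{Lup2}. Their circuits have no constraint on the width.
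\item Baum~\cite{Baum} recognized groups of points by pairs of parallel hyperplanes. On the cube we use a theorem of Odlyzko~\cite{Odl}, as Zuev~\cite{Zuev} did to count threshold functions, together with the almost independent permutations of Brodsky and Hoory~\cite{BH}.
\item Our lower bounds use Shtarkov sums~\cite{Sht}. For a single logistic unit with unbounded weights these sums were studied in~\cite{DJWS}.
\end{itemize}

Section~\ref{sec:programs} treats products of kernels as programs. Section~\ref{sec:capacity} measures how much information these products hold and derives submodels. Section~\ref{sec:errors} contains the error estimates, and Section~\ref{sec:discussion} discusses them. The proofs are collected in the Appendix.

\section{Programs and products of stochastic kernels}\label{sec:programs}

A \emph{threshold function} is the indicator of a half-space, restricted to the cube. A \emph{face} of the cube is obtained by fixing some coordinates.

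\begin{definition}
A \emph{step} on $w$ bits is a kernel which updates all bits, independently given the present state $x$, each by a rule of one of the forms
\[
x_j\gets x_j\vee T(x),\qquad x_j\gets x_j\wedge\neg T(x),\qquad x_j\gets x_j\vee(\one_F(x)\wedge\xi).
\]
Here $T$ is a threshold function, $F$ is a face, and $\xi$ is a coin whose log-odds are an affine function of $x$. All three may depend on $j$. Limits of such kernels also count as steps. A \emph{program} is a sequence of steps. It \emph{outputs} $q$ if, started at $0$, it ends with the distribution $q$ on some designated bits and zeros elsewhere.
\end{definition}

Taking $T=0$ leaves a bit unchanged. An auxiliary bit is \emph{clean} if it is zero before and after the operation in question.

\begin{lemma}\label{basic}\mbox{}
\begin{enumerate}
\item If a program on $n$ bits with at most $l-1$ steps outputs a distribution $q$ on $\{0,1\}^n$, then $q\in\overline{\DBN_{n,l}}$.
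\item A program can be conditioned, without additional steps, on given values of bits that it does not use. It then fixes all states in which those bits have other values.
\item Any map of three bits takes $O(1)$ steps and $O(1)$ clean bits.
\end{enumerate}
\end{lemma}

By the third item, an arithmetic operation on $a$-bit integers or in $\FF_{2^a}$ takes $O(a^2)$ steps and $O(a)$ clean bits. By Gaussian elimination, an invertible affine map of $\FF_2^K$ takes $O(K^2)$ steps and $O(1)$ clean bits.

In a narrow network the units that compute must also carry the data. The next lemma lets almost every unit evaluate a new threshold function in almost every step.

\begin{lemma}\label{parity}
Let the state consist of $x\in\{0,1\}^{\beta r}$, a class $c=(c_1,c_2)\in[\beta]\times[t]$ written in binary, a bit $b$, and $r+O(\log(2r))$ clean bits. For any threshold functions $T_{c,i}$, $i\in[N]$, the update
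\[
b\gets b\oplus T_{c,1}(x)\oplus\cdots\oplus T_{c,N}(x)
\]
takes at most $\lceil N/r\rceil\,(t+O(\beta\log(2r)))$ steps.
\end{lemma}

\section{Capacity of products of kernels}\label{sec:capacity}

All asymptotic estimates below are uniform in the sets, functions and distributions involved.

\begin{lemma}\label{member}
Let the state consist of $u\in\{0,1\}^{m-1}$, a bit $b$, and $O(\log m)$ clean bits. For any $A\subseteq\{0,1\}^{m-1}$, as $m\to\infty$:
\begin{enumerate}
\item The update $b\gets b\oplus\one_A(u)$ takes at most $(2+o(1))|A|/m^2+m^{O(1)}$ steps.
\item For some Boolean function $\chi_A$, the update
\[
b\gets\chi_A(u)\ \text{ if }u\in A,\qquad b\gets b\oplus\chi_A(u)\ \text{ if }u\notin A,
\]
takes at most $(1+o(1))|A|/m^2+m^{O(1)}$ steps.
\end{enumerate}
\end{lemma}

The second operation forgets $b$ exactly on $A$. It costs half as much as a membership test, and it suffices for reading a table.

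\begin{proposition}\label{table}
Let $w\to\infty$, and let $1\le a\le w-\log^2w$ satisfy $2^a\ge w^2a^6$. For every $f\colon\{0,1\}^a\to\{0,1\}$ there is a program on $w$ bits which maps $(\omega,0,\ldots,0)$ to $(\omega,f(\omega),0,\ldots,0)$ for all $\omega$ and has at most
\[
(1+o(1))\frac{2^a}{w^2(a-\log w)}
\]
steps.
\end{proposition}

Thus each weight stores about $a-\log w$ bits of the table.

\subsection{Sums of maximized likelihoods}

The matching limitation is expressed by the Shtarkov sum
\[
S_M=\sum_{x_1,\ldots,x_M\in\{0,1\}^n}\ \sup_{q\in\DBN_{n,l}}\prod_{i=1}^Mq(x_i).
\]

\begin{proposition}\label{shtarkov}
For all $M\ge1$,
\[
S_M\le(M+1)^{n^2+2n}\Bigg(\sum_{j=0}^{n+1}\binom Mj\Bigg)^{n(l-1)}\le(M+1)^d.
\]
Moreover, some $p$ with at most $M$ support points satisfies
\begin{equation}\label{lower}
D(p\|\DBN_{n,l})\ge n-\log M-\frac{\log S_M}{M}.
\end{equation}
\end{proposition}

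\subsection{Submodels of DBNs from tables}

\begin{definition}
A \emph{graph} in $\{0,1\}^K$ is the image under an invertible $\FF_2$-affine map of a set
\[
\{(z,f(z),y)\colon z\in\{0,1\}^a,\ y\in\{0,1\}^{K-a-r}\},\qquad f\colon\{0,1\}^a\to\{0,1\}^r.
\]
It has $2^{K-r}$ points, and its \emph{cost} is $r2^a$.
\end{definition}

The whole cube is a graph of cost zero. Mixtures of uniform distributions on graphs take the place of the partition models of~\cite{MM}.

\begin{proposition}\label{mixtures}
For every $\eps\in(0,1)$ there are integers $C$ and $w_0$ such that the following holds for every distribution $p$ on $\{0,1\}^K$.
\begin{enumerate}
\item If $C\le B\le2^{K-C}$, there is a mixture $q$ of the uniform distributions on at most $CK^2$ graphs, of total cost at most $(1+\eps)B$, with
\[
D(p\|q)\le K-\log(eB\ln2)+\eps.
\]
\item Suppose also that $B\ge2^{K-C-1}$, $w\ge w_0$, $K\le w-2\log^2w$ and $2^K\ge w^2K^{11}$. Then a program on $w$ bits outputs $q$ in at most $(1+2\eps)B/(w^2(K-\log w))$ steps.
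\end{enumerate}
\end{proposition}

Distributions with small support can be output without error.

\begin{proposition}\label{sparse}
Let $q$ be a distribution on $\{0,1\}^m$ with $s\le2^{m/8}$ support points, and let $g\in[m]$. As $m\to\infty$, a program on $m+O(\log m)$ bits outputs $q$ in at most
\[
(2+o(1))\frac{s}{mg}+O\Big(\frac s{m^2}\Big)+2^gm^{O(1)}
\]
steps.
\end{proposition}

Both propositions need a few spare bits. We obtain these by building the target one face at a time.

\begin{lemma}\label{sharing}
Let $1\le J<k<n$ and $F=\{x\in\{0,1\}^n\colon x_1=\cdots=x_J=0\}$. Let $y$ range over a set of prefixes in $\{0,1\}^k$ whose first $J$ bits are not all zero. Suppose that a program on $n-J-1$ bits outputs the distribution $q_y$ on $\{0,1\}^{n-k}$ in $L_y$ steps. Let $\lambda_y\ge0$ and $\sum_y\lambda_y\le1$. Then there is a program on $n$ bits with $\sum_y(L_y+2)$ steps which fixes all states outside $F$ and maps $\delta_0$ to
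\[
\sum_y\lambda_y\,\delta_y\otimes q_y+\Big(1-\sum_y\lambda_y\Big)\delta_0.
\]
\end{lemma}

\section{Maximal and expected approximation errors of DBNs}\label{sec:errors}

Put
\[
\Phi(n,l)=n-\log\big(e\,n^2l\ln(nl)\big).
\]

\begin{theorem}\label{main}
For every $\eps>0$ there is a $C$ such that
\[
|D_{n,l}-\Phi(n,l)|\le\eps
\]
whenever $n\ge C$, $l\ge(\log n)^{11}$ and $\Phi(n,l)\ge C$. Moreover, $D_{n,l}=\max\{\Phi(n,l),0\}+O(1)$, uniformly over all $n\ge2$ and $l\ge(\log n)^{11}$.
\end{theorem}

The support sets of~\cite{MM} are unions of $O(n)$ specially arranged paths of length $l$. We obtain larger supports in arbitrary position. For $\eps\in(0,\frac12)$ put
\[
s_-=\lfloor(\tfrac12-\eps)\,nl\log l\rfloor,\qquad s_+=\lceil(1+\eps)\,nl\log l\rceil.
\]

\begin{theorem}\label{supports}
For every $\eps\in(0,\frac12)$ there is a $C$ such that the following holds for $n\ge C$ and $n^C\le l\le2^{n/C}$.
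\begin{itemize}
\item $\overline{\DBN_{n,l}}$ contains every distribution with at most $s_-$ support points, and all its mixtures with the uniform distribution.
\item $\overline{\DBN_{n,l}}$ omits some distribution with at most $s_+$ support points.
\end{itemize}
\end{theorem}

Let $\tau_s(p)$ be the mass of $p$ outside its $s$ most probable points.

\begin{theorem}\label{expected}
For every $\eps\in(0,\frac12)$ there is a $C$ such that the following holds for $n\ge C$ and $n^C\le l\le2^{n/C}$.
\begin{enumerate}
\item Every $p$ satisfies $D(p\|\DBN_{n,l})\le n\,\tau_{s_-}(p)$.
\item If $p$ is drawn from a prior which is invariant under all permutations of the $2^n$ states, then
\[
\EE[D(p\|\DBN_{n,l})]\ge\EE[n\,\tau_{s_+}(p)-H(p)]-4.
\]
\item If $p$ is drawn from a Dirichlet prior with total concentration $\alpha_0=\sum_x\alpha_x$, then
\[
\EE[D(p\|\DBN_{n,l})]\le n\exp\Big(-\frac{s_-}{\alpha_0+1}\Big).
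\]
If the prior is symmetric and $\alpha_0\le2^n$, then also
\[
\EE[D(p\|\DBN_{n,l})]\ge n\big(1-\sqrt{2s_+/\alpha_0}\big)-\log(\alpha_0+1)-5.
\]
\end{enumerate}
\end{theorem}

Consider a symmetric prior in this range, with $\alpha_0$ and $l$ both of size $2^{o(n)}$. The expected error is $(1-o(1))n$ if $nl\log l/\alpha_0\to0$, and it is $o(n)$ if $nl\log l/\alpha_0\to\infty$. A partition model with $2^K$ equal blocks has error at least $n-K-H(p)$. Hence the bounds of~\cite{MM,M14} stay at $(1-o(1))n$ on both sides of this threshold.

\section{Discussion}\label{sec:discussion}

A DBN of width $n$ and depth $l$ acts as a memory of $B\sim n^2l\log(nl)$ bits, and doubling the probability of one prescribed state uses up one bit. A typical target which is uniform on $M$ states therefore incurs an error of about $n-\log M-B/M$. The worst case is $M=B\ln2$, which accounts for the constant in Theorem~\ref{main}.

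Every exponential family of dimension $d$ has maximal error at least $n-\log(d+1)$~\cite{Rauh}. By Theorem~\ref{main}, DBNs with $d$ parameters do better by the unbounded amount $\log(e\ln(nl))+o(1)$. This confirms for DBNs the advantage of hidden units that was anticipated in~\cite{MRA}.

Our results do not cover depths below $(\log n)^{11}$, and where $\Phi$ is bounded above they determine the error only up to a constant. They also leave a factor of two between $s_-$ and $s_+$. The constructions use arbitrarily large weights and make no claim about training.

\appendix
\section*{Proofs}

\subsection*{Programs and products of stochastic kernels}

\begin{proof}[Proof of Lemma~\ref{basic}]
The conjunction or disjunction of a threshold function with a literal is a threshold function: give the literal a dominating weight and adjust the bias.

1) The first two rules are therefore threshold functions. Each can be defined by an affine form without zeros on the cube, and large multiples of this form, used as log-odds, realize the rule in the limit. For the third rule, let $L$ be the log-odds of the coin and $\rho(x)$ the number of equations of $F$ that $x$ violates. The affine log-odds $R((n+1)x_j-\rho(x))+L(x)$ realize the rule as $R\to\infty$. So all steps, including the identity, lie in $\overline{\Kcal_{n,n}}$. Finally, $\delta_0\in\overline{\RBM_{n,n}}$.

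2) Conjoin each $T$ and each $\one_F$ with the condition.

3) Write the output into three clean bits, using one step for each of the eight inputs. Then clear the input, copy the output back, and clear the auxiliary bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{parity}]
Split $x$ into $\beta$ blocks of $r$ bits, and reserve $r$ clean bits as a spare block. For each $j\in[\beta]$, conditioned on $c_1=j$, copy block $j$ to the spare block and clear block $j$. From now on the functions of the classes with $c_1=j$ read the spare block in place of block $j$.

We run $\lceil N/r\rceil$ rounds, each of which handles the next $r$ functions of every class, padded with zero functions if necessary. A round begins with $t$ steps. In step $k$, for all $j$ at once, the bits of block $j$ receive the values of the $r$ functions of class $(j,k)$, conditioned on $c=(j,k)$. This is a rule of the first form. A state of class $(j,k)$ is changed only in block $j$ and only in step $k$.

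The round ends with the following operations for each $j$ in turn, conditioned on $c_1=j$. Compute the binary digits of the sum of $b$ and the bits of block $j$, from the most significant digit down. Each digit is a threshold function of the summands and the earlier digits. Overwrite $b$ with the last digit, and clear the digits and block $j$. This takes $O(\log(2r))$ steps for each $j$.

After the last round, move the spare block back. The two moves take $4\beta$ steps in total.
\end{proof}

\subsection*{Capacity of products of kernels}

We use two published results.
\begin{itemize}
\item Odlyzko~\cite{Odl}: Uniformly for $k\le m-10m/\ln m$, the real span of $k$ independent uniform vectors in $\{\pm1\}^m$ contains a sign vector other than these vectors and their negatives with probability $O(m^3(3/4)^m)$.
\item Brodsky and Hoory~\cite[Corollary~3]{BH}: Call a permutation of $\{0,1\}^m$ simple if it adds to one coordinate a Boolean function of two others. For $k\le2^m-2$, a product of $O(m^2k(mk+\log(1/\eta)))$ random simple permutations maps any fixed $k$-tuple of distinct points to a tuple whose law is within total variation distance $\eta$ of the uniform law on such tuples.
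\end{itemize}

\begin{proof}[Proof of Lemma~\ref{member}]
\emph{Classes.} Take a uniformly random affine map $\FF_2^{m-1}\to\FF_2^{\lceil4\log m\rceil}$, read its value at $u$ as an integer, and reduce it modulo $m^3$. This assigns pairwise independent classes $c(u)\in[m]\times[m^2]$, each value having probability at most $m^{-3}+m^{-4}$. The variances of the numbers $|A\cap c^{-1}(\gamma)|$ sum to at most $|A|$. We can thus fix a map for which all these numbers are at most $(m^{-3}+m^{-4})|A|+\sqrt{|A|}$.

Within each class, divide $A$ into as few groups as possible of size at most $k=\lfloor m-10m/\ln m\rfloor$. Since $\sqrt{|A|}\le|A|/m^5+m^5$, the number of groups in a class is at most
\begin{equation}\label{groups}
(1+o(1))|A|/m^4+O(m^5).
\end{equation}

\emph{Hyperplanes.} For a permutation $\pi$ of $\{0,1\}^{m-1}$, let $\hat u\in\{\pm1\}^m$ be the string $(0,\pi(u))$ read as a sign vector, with $0\mapsto1$ and $1\mapsto-1$. Call a group $G$ good if the span of $\{\hat u\colon u\in G\}$ contains no $\hat u$ with $u\notin G$. All $\hat u$ have first coordinate $1$, so singletons and empty groups are good.

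Choose $\pi$ as in~\cite{BH} with $\eta=m^{-5}$. It is a product of $O(m^5)$ simple permutations. A uniform tuple of at most $k$ distinct points is within distance $k^22^{1-m}$ of an independent tuple, and multiplying vectors by random signs does not change their span. By~\cite{Odl}, each group is therefore bad with probability at most $2m^{-5}$, for large $m$. Fix a $\pi$ for which at most $2|A|/m^5$ points lie in bad groups, and split those groups into singletons. Add empty groups until all classes have the same odd number $N$ of groups. Then $N$ still satisfies a bound of the form~\eqref{groups}.

All groups are now good. For each group $G$, a generic linear form $H_G$ vanishing on its span satisfies $H_G(\hat u)=0$ if and only if $u\in G$.

\emph{Programs.} Compute $c(u)$ and put $\hat u$ into an $m$-bit register $x$, made of the bits of $u$ and one clean bit. Doing this, and undoing it at the end, takes $m^{O(1)}$ steps and $O(\log m)$ clean bits. We apply Lemma~\ref{parity} with $\beta=m$, $r=1$ and $t=m^2$. With $N$ functions per class it takes
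\[
N(m^2+O(m))\le(1+o(1))|A|/m^2+m^{O(1)}
\]
steps.

For the first item, use the $2N$ functions $\one[H_G\ge0]$ and $\one[H_G>0]$ of each class. Their parity at $\hat u$ is $\one_A(u)$.

For the second item, add $b$ to all bits of $x$, so that $x=(-1)^b\hat u$, and clear $b$. Then use the $N$ functions $\one[H_G\ge0]$ of each class. Let $\chi_A(u)$ be the parity of the functions of class $c(u)$ at $\hat u$. Passing from $\hat u$ to $-\hat u$ changes all $N$ values if $u\notin A$, and exactly $N-1$ values if $u\in A$. Since $N$ is odd, the new value of $b$ is as claimed. The first bit of $x$ still holds the old value of $b$. Add it to the other bits of $x$ and clear it, which restores $\hat u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{table}]
The assumptions imply $a\ge2\log w$.

\emph{Case 1: $a\le\sqrt w$.} Put $\beta=\lceil\log w\rceil\le a$, $t=\beta^3$, $r=\lfloor w/(\beta+2)\rfloor$, and
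\[
m=\beta r-2a,\qquad g=\lfloor a-\log w-8\log a\rfloor,\qquad Z=\Big\lceil\frac{2^a}{\beta^4mg}\Big\rceil,\qquad\mu=\frac Z{2^g}.
\]
Then $m\sim w$, $g\sim a-\log w$ and $\mu\ge a^3$. By integer division, encode $\omega$ as a tuple $(c,i,z,y)\in[\beta^4]\times[m]\times[Z]\times[g]$. Extend $f$ by zero to the unused tuples.

Let $P$ be a uniformly random polynomial of degree less than $2a^2$ over $\FF_{2^a}$. Regard the $z\in[Z]$ as distinct field elements, and let $\varphi(z)\in\FF_2^g$ consist of the first $g$ bits of $P(z)$. Define the masked rows and their differences by
\[
R(c,i,z)=(f(c,i,z,y))_{y\in[g]}\oplus\varphi(z),\qquad\Delta(c,i,z)=R(c,i,z)\oplus R(c,i,z-1),
\]
where $R(c,i,0)=0$. Fix $(c,i)$ and put $k=a^2$. Up to constants, any $k$ of the differences are linearly independent combinations of at most $2k$ values of $\varphi$. They are thus independent and uniform. For $v\in\FF_2^g$, the number $X$ of $z$ with $\Delta(c,i,z)=v$ therefore has $k$th factorial moment at most $\mu^k$. Since $k\le\mu/a$,
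\[
\Pr[X\ge(1+2/a)\mu]\le\Big(\frac{\mu}{(1+2/a)\mu-k}\Big)^k\le(1+1/a)^{-a^2}\le2^{-a}.
\]
There are fewer than $2^a$ triples $(c,i,v)$. So we can fix $P$ such that all these counts are at most $\nu=\lceil(1+2/a)\mu\rceil$. List the corresponding values of $z$ as $z_{c,i,v,j}$, $j\in[\nu]$, padding each list with the value $Z+1$.

Fill a register $x$ of $\beta r$ bits with the unit vector of $i$, the unit vector of $y$, and the binary digits of $z$. On such inputs
\[
T_{c,v,j}=\one[z\ge z_{c,i,v,j}]\wedge v_y=\one\big[z-z_{c,i,v,j}-(Z+1)(1-v_y)\ge0\big]
\]
is a threshold function of $x$, because any function of $i$ or of $y$ is linear in the corresponding unit vector. Furthermore,
\[
\bigoplus_{v,j}T_{c,v,j}=\bigoplus_{z'\le z}\Delta(c,i,z')_y=f(\omega)\oplus\varphi(z)_y.
\]
Each class has $N=2^g\nu\sim Z$ functions, so Lemma~\ref{parity} computes this parity in
\[
\lceil N/r\rceil(\beta^3+O(\beta^2))\le(1+o(1))\frac{2^a}{w^2g}+O(a^3)
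\]
steps. Encoding the input, evaluating $\varphi$ by Horner's rule, removing the mask and clearing the workspace take $O(a^4)$ steps. This is negligible, since $2^a/(w^2g)\ge a^5$. Apart from $x$ and the spare block we use $O(a)$ bits, and at least $r$ are available.

\emph{Case 2: $a>\sqrt w$.} Put $m=w-\lceil\frac12\log^2w\rceil$ and $g=\lfloor a-\log^2w\rfloor\sim a-\log w$. Divide the integer formed by the last $\lceil2\log w\rceil$ bits of $\omega$ by $g$. Let $y$ be the remainder, and let $u$ consist of the quotient and the other bits of $\omega$. Then $u$ is a string of $a'=a-\lfloor\log g\rfloor$ bits, and it takes $U\sim2^a/g$ values. This recoding can be done and undone in place with $O(\log w)$ clean bits. Pad $u$ with zeros to length $m-1$.

Extend $f$ by zero to the unused pairs $(u,y)$. Partition the $U$ values of $u$ into the sets $A_v$, $v\in\{0,1\}^g$, according to their rows $v=(f(u,y))_y$. Note that $2^gw^{O(1)}=o(U/w^2)$.

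As a first method, add $v_y\one_{A_v}(u)$ to the output bit $b$ for each $v$, using the first item of Lemma~\ref{member}. This adds $f$ to $b$ in $O(2^a/(w^2a))$ steps. The same argument applies to all input lengths between $\sqrt w/2$ and $a$.

For the sharp bound, run through all $v$ in a fixed order. For each $v$, add $v_y$ to $b$, apply the second item of Lemma~\ref{member} with $A_v$, and add $v_y$ again. If $u\notin A_v$, this adds $\chi_{A_v}(u)$ to $b$. If $u\in A_v$, it replaces $b$ by $f(u,y)\oplus\chi_{A_v}(u)$. After $(1+o(1))U/w^2$ steps we thus have
\[
b=f(u,y)\oplus\chi(u)
\]
for a function $\chi$ which does not depend on $y$. Remove $\chi(u)$ by the first method. As $\chi$ has only $a'$ inputs, this takes $O(2^{a'}/(w^2a'))=O(2^a/(w^2a^2))$ steps, which is negligible.
\end{proof}

\subsubsection*{Sums of maximized likelihoods}

\begin{proof}[Proof of Proposition~\ref{shtarkov}]
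A supremum of sums is at most the sum of the suprema. So $S_M$ is at most the corresponding sum over $M$ joint states of all layers. The joint likelihood has one factor for the RBM and one for each of the $n(l-1)$ directed units, and we maximize the factors separately.

Consider a directed unit with fixed inputs $h_1,\ldots,h_M$. Its outputs can be generated as $\one[Wh_i+\theta>\zeta_i]$, with independent logistic variables $\zeta_i$. For fixed $\zeta$, let $Y(\zeta)$ be the set of output vectors obtained as $(W,\theta)$ ranges over $\mathbb R^{n+1}$. After a slight decrease of $\theta$, each of them is attained on an open cell of an arrangement of $M$ hyperplanes. Hence
\[
\sum_{y\in\{0,1\}^M}\sup_{W,\theta}P(y|h_1,\ldots,h_M)\le\sum_y\Pr[y\in Y(\zeta)]=\EE|Y(\zeta)|\le\sum_{j=0}^{n+1}\binom Mj.
\]
We use this to sum out the directed layers, from the visible layer upwards.

The RBM factor depends only on $n^2+2n$ statistics with values in $\{0,\ldots,M\}$. On a level set $E$ of these statistics every likelihood is constant, and so at most $1/|E|$. This factor thus contributes at most $(M+1)^{n^2+2n}$. The first inequality follows, and the second follows from $\sum_{j\le n+1}\binom Mj\le(M+1)^{n+1}$.

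By averaging, some sample satisfies $\sup_q\prod_iq(x_i)\le2^{-nM}S_M$. Its empirical distribution has entropy at most $\log M$, which gives~\eqref{lower}.
\end{proof}

\subsubsection*{Submodels of DBNs from tables}

\begin{proof}[Proof of Proposition~\ref{mixtures}]
Fix $\delta\in(0,\frac12]$. We begin with a hashing argument.

\emph{Claim.} Let $S\subseteq\{0,1\}^K$ be nonempty, let $G\ge0$, and assume $|S|2^G\le2^{K-1}$. Then some mixture of uniform distributions on at most $1+4K/\delta$ graphs gives each point of $S$ probability at least $2^{G-K}$ and has total cost at most $|S|(G+\log(8e/\delta))/(1-\delta)$.

To prove the claim, put $h=\lceil G+\log|S|\rceil+1\le K$. We remove the points of $S$ in rounds. Suppose that $s$ points remain, and let $a=\max\{0,\lfloor\log(\delta s)\rfloor\}$, so that $\delta s/2<2^a\le s$. Apply a uniformly random invertible affine map. It sends two distinct points to a uniform pair of distinct points. The number of remaining points that receive a given $a$-bit prefix therefore has mean $s/2^a$ and variance at most $s/2^a$. If $a\ge1$, this number is zero with probability at most $2^a/s\le\delta$. So for some map at least $(1-\delta)2^a$ prefixes occur. This also holds when $a=0$.

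Choose one point for each prefix that occurs, and remove these $\kappa$ points. They lie on one graph with parameters $a$ and $r=h-a$. Since $\kappa\ge\delta s/4$, there are at most $1+4K/\delta$ rounds.

Give each graph a weight proportional to its $2^a$. These numbers sum to at most $2|S|$, so each point of $S$ has probability at least
\[
\frac{2^a}{2|S|}\,2^{h-a-K}\ge2^{G-K}.
\]
A round costs at most $\kappa(h-\log s+\log(2/\delta))/(1-\delta)$. Summing over the rounds, we have $\sum\kappa=|S|$ and $\sum\kappa\log s\ge\log(|S|!)\ge|S|\log(|S|/e)$. The claim follows.

1) Put $G_x=\max\{0,\log(eB\,p(x)\ln2)\}$, with $G_x=0$ if $p(x)=0$. Then $G_x\le K$, and the inequality $\ln(et)\le t$ gives $\sum_xG_x\le B$.

Let $g$ be a positive integer. Round each $G_x/g$ up or down to an integer $j_x$ so that
\begin{equation}\label{rounding}
\sum_xp(x)\,gj_x\ge\sum_xp(x)G_x,\qquad\sum_xgj_x\le B+g.
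\end{equation}
To do this, let $\phi$ be the sum of the fractional parts. Among the points with nonzero fractional part, round up at the $\lceil\phi\rceil$ most probable ones and down at the others.

Below, $j$ ranges over the positive integers for which $V_j=\{x\colon j_x=j\}$ is nonempty. There are at most $K$ of them. Put
\[
\Sigma=\sum_j|V_j|2^{gj}\le2^g\sum_{x\colon G_x>0}2^{G_x}\le2^{g+1}B,\qquad\lambda_j=\frac\delta2\Big(2^{-j}+\frac{|V_j|2^{gj}}{\Sigma}\Big).
\]
Then $\sum_j\lambda_j\le\delta$. Apply the claim to $V_j$ with
\[
G=gj+\log(1/\lambda_j)\le gj+j+\log(2/\delta).
\]
This is allowed for large $C$, because $|V_j|2^G\le2\Sigma/\delta\le2^{g+2}B/\delta\le2^{K-1}$. Let $q$ be the mixture of the resulting distributions with weights $\lambda_j$, the remaining weight going to the uniform distribution. It involves at most $CK^2$ graphs, and $q(x)\ge(1-\delta)2^{gj_x-K}$ for all $x$. By~\eqref{rounding},
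\[
D(p\|q)\le K+\sum_xp(x)(\log p(x)-G_x)-\log(1-\delta)\le K-\log(eB\ln2)-\log(1-\delta).
\]
The total cost is at most
\[
\frac{B+g}{1-\delta}\Big(1+\frac{\log(32e/\delta^2)}g\Big).
\]
It remains to choose first $\delta$ small, then $g$ large, and then $C$ large.

2) Start by tossing fair coins for the $K$ data bits. Go through the graphs in turn, using two flags, \emph{active} and \emph{done}. If \emph{done} is off, a coin turns \emph{active} on with the appropriate conditional mixture weight. Conditioned on \emph{active}, compute each of the $r$ bits of $f(z)$ and overwrite the corresponding data bit with it, apply the affine map, and turn \emph{done} on. Then clear \emph{active}. After the last graph, clear \emph{done}. This program outputs $q$.

We regard each coordinate of $f$ as a function of the first $a'=\max\{a,K-\lceil4\log K\rceil\}$ data bits. We compute it by Proposition~\ref{table} on $w'=w-\lceil4\log K\rceil-2$ bits, leaving out the flags and the other data bits. For large $w$ we have $a'\le w'-\log^2w'$ and $2^{a'}\ge w^2K^7/2\ge(w')^2(a')^6$, as required. Also $a'-\log w'\sim K-\log w$, since $K\ge2\log w$.

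There are at most $CK^3$ tables, and their total size is at most
\[
(1+\eps)B+CK^3\,2^K/K^4=(1+\eps+o(1))B.
\]
All other operations take $O(CK^4)$ steps. This is negligible, because $B/(w^2K)\ge K^{10}/2^{C+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sparse}]
Let $a=\lfloor\log s\rfloor+1$, so that $3a\le m$ for large $m$. Under a random invertible affine map, the probability that some two support points receive the same first $2a$ bits is at most $\binom s2 2^{-2a}<1$. We may thus assume that these prefixes are distinct, at the price of $O(m^2)$ final steps.

Label the support points by strings of $a$ bits. We first sample the label into the last $a$ data bits, one bit at a time. Let $r=2^{\lfloor\log(m/4)\rfloor}$, and use two blocks of $r$ other data bits as workspace. Split the part of the label already sampled as $(c,i,i')$, where $i$ and $i'$ have $\log r$ bits each, or fewer if not enough bits have been sampled. Write the unit vector of $i$ into the first block. For each value of $c$ use one step, in which bit $i'$ of the second block tosses a coin conditioned on $(c,i')$, for all $i'$ at once. The log-odds are affine in the first block, so the probability can be any function of $i$; the values $0$ and $1$ arise as limits. Take the disjunction of the second block as the next bit of the label, and clear both blocks. The whole label takes $O(s/m^2+m)$ steps.

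Next we write the first $2a$ bits of the labeled point, clear the label, and write the remaining bits. We write in at most $m/g+2$ blocks of at most $g$ bits. Whenever a block is written, the data bits outside it identify the support point.

For one block, let $A_v$ be the set of present states of those support points that need the pattern $v$ there. For each $v$, test membership in $A_v$ by the first item of Lemma~\ref{member}, write $v$ if the test succeeds, and clear the test bit. Since the bits outside the block identify the point, exactly one test succeeds. As $\sum_v|A_v|=s$, the block takes at most $(2+o(1))s/m^2+2^gm^{O(1)}$ steps. Summing over the blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sharing}]
Treat the prefixes in turn. Let $F'=\{x\in F\colon x_{J+1}=1\}$. A coin conditioned on the state $0$ sets $x_{J+1}$ and so moves mass $\lambda_y$ into $F'$. Conditioned on $F'$, run the program for $q_y$ on the bits $J+2,\ldots,n$, with its output in the last $n-k$ of them. One more step, whose rules use $T=\one_{F'}$, changes the first $k$ bits to $y$. This mass now lies outside $F$, where no step moves it.
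\end{proof}

\subsection*{Maximal and expected approximation errors of DBNs}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Lower bound.} Let $M=\lceil n^2l\ln(nl)\rceil$. Proposition~\ref{shtarkov} and the estimate $\sum_{j\le n+1}\binom Mj\le(eM/(n+1))^{n+1}$ give
\[
\log S_M\le(n^2+2n)\log(M+1)+l\,n(n+1)\log\frac{eM}{n+1}=(1+o(1))\,n^2l\log(nl)
\]
as $n,l\to\infty$. Hence $(\log S_M)/M\le\log e+o(1)$, and~\eqref{lower} yields $D_{n,l}\ge\Phi(n,l)-o(1)$.

\emph{Upper bound.} Fix $\eps\in(0,1)$ and take $C$ from Proposition~\ref{mixtures}. Assume that $\Phi(n,l)\ge C$ and that $n$ is large. Put
\[
B=\frac{n^2l\log(nl)}{1+3\eps},\qquad K=\lceil\log B\rceil+C.
\]
Since $\log B\le n-\Phi(n,l)$, we have $K\le n$. Also $\log n+\log(nl)\le K\le3\log(nl)$. The assumption $l\ge(\log n)^{11}$ implies $l/\log^{10}(nl)\to\infty$, and hence $2^K\ge n^2K^{11}$. We show that every $p$ has error at most $E+n^{-2}$, where
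\[
E=n-\log(eB\ln2)+\eps=\Phi(n,l)+\log(1+3\eps)+\eps.
\]
This suffices, because $\eps$ is arbitrary.

Suppose first that $K\le n-2\log^2n$. Apply Proposition~\ref{mixtures}, with $w=n$, to the marginal of $p$ on the first $K$ bits. Then toss fair coins for the other bits. By the chain rule these add at most $n-K$ to the divergence, so the error is at most $E$. The program has at most $\frac{1+2\eps}{1+3\eps}\,l+1\le l-1$ steps, and Lemma~\ref{basic} applies.

Now suppose that $K>n-2\log^2n$, so that $l=2^{n-o(n)}$. Put $J=\lceil3\log n\rceil$ and $k=\lceil3\log^2n\rceil$. The model is invariant under flips of visible bits. We may therefore assume that the face $F$ of Lemma~\ref{sharing} has $p(F)\le2^{-J}\le n^{-3}$.

The values $w=n-J-1$, $K'=K-k\sim n$ and $B'=2^{-k}B$ satisfy the hypotheses of Proposition~\ref{mixtures}. For each $k$-bit prefix $y$ outside $F$ with $p(y)>0$, apply it to the marginal of $p(\cdot|y)$ on the bits $k+1,\ldots,K$, and toss fair coins for the last $n-K$ bits. The resulting $q_y$ satisfies
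\[
D(p(\cdot|y)\|q_y)\le K'-\log(eB'\ln2)+\eps+n-K=E.
\]
Combine these programs by Lemma~\ref{sharing}, with $\lambda_y=p(y)$. In one last step, spread the mass left at $0$ uniformly over $F$. By the chain rule the error is at most $E+n\,p(F)\le E+n^{-2}$. Since $\log(nl)\le n$, the number of steps is at most
\[
(1+2\eps+o(1))\frac B{n^3}+3\cdot2^k+1\le\Big(\frac{1+2\eps}{1+3\eps}+o(1)\Big)l\le l-1.
\]

\emph{The uniform estimate.} Use the first assertion with $\eps=1$. Bounded $n$ are covered by $0\le D_{n,l}\le n$. If $n$ is large and $\Phi(n,l)<C$, there is an $l'$ with $(\log n)^{11}\le l'<l$ and $C\le\Phi(n,l')\le C+2$, because one more layer lowers $\Phi$ by at most $2$. As the identity lies in $\overline{\Kcal_{n,n}}$, we get $0\le D_{n,l}\le D_{n,l'}\le C+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{supports}]
Let the target be a mixture of the uniform distribution and a distribution $p$ with $s\le s_-$ support points. Put $J=\lceil3\log n\rceil$ and $g=\lfloor(1-\eps)\log l\rfloor$. Choose $k=O(\log n)$ so that $k-J-1$ auxiliary bits suffice for Proposition~\ref{sparse} with $m=n-k$. For large $C$ we have $s\le2^{m/8}$. After flipping visible bits we may assume that the face $F$ of Lemma~\ref{sharing} contains at most $s/n^3$ support points of $p$.

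The uniform distribution is a mixture of $\delta_0$ and the uniform distributions on the disjoint faces $E_j=\{x\colon x_1=\cdots=x_{j-1}=0,\ x_j=1\}$, $j\in[n]$. While $E_j$ is empty, it can be filled in two steps: move the required mass from $0$ to the $j$th unit vector, and toss fair coins for the later bits conditioned on that state.

Starting from $\delta_0$, we proceed as follows.
\begin{enumerate}
\item Fill $E_1,\ldots,E_J$ with their shares of the uniform component.
\item Place the part of $p$ outside $F$, by Lemma~\ref{sharing} and Proposition~\ref{sparse}.
\item Fill $E_{J+1},\ldots,E_n$, which lie in $F$ and are still empty.
\item Carry the mass of each support point in $F$ from $0$ along a path that sets one bit at a time. Each step is a coin conditioned on a single state, chosen to move exactly the required mass.
\end{enumerate}
Since $2^k=n^{O(1)}$, the total number of steps is at most
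\[
(2+o(1))\frac s{ng}+O\Big(\frac s{n^2}\Big)+2^gn^{O(1)}\le\Big(\frac{1-2\eps}{1-\eps}+o(1)+O(1/C)+n^{O(1)-\eps C}\Big)l.
\]
For large $C$ this is at most $l-1$, which proves the first item.

For the second item, take $M=s_+$ in Proposition~\ref{shtarkov}. In the given range $\log M=O(n/C)$, and $\log S_M\le d\log(M+1)\le(1+O(1/C))\,n^2l\log l$. The right side of~\eqref{lower} is thus positive for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{expected}]
1) Let $\tau=\tau_{s_-}(p)$. Let $q$ be the restriction of $p$ to its $s_-$ most probable points plus $\tau$ times the uniform distribution. By Theorem~\ref{supports}, $q\in\overline{\DBN_{n,l}}$. On those points $p(x)\le q(x)$, and elsewhere $p(x)\le\tau=2^nq(x)$. Hence $D(p\|q)\le n\tau$.

2) Condition on the sorted probabilities $p_1\ge\cdots\ge p_{2^n}$, and put $p_{2^n+1}=0$. By invariance we may take $p(x_i)=p_i$ for a uniformly random ordering $x_1,x_2,\ldots$ of the states. Let
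\[
\Gamma_M=\sup_{q\in\DBN_{n,l}}\sum_{i\le M}\log(2^nq(x_i))\le nM.
\]
There are at least $(2^n/e)^M$ tuples of $M$ distinct states, so $\EE[2^{\Gamma_M}]\le e^MS_M$. Jensen's inequality, Proposition~\ref{shtarkov} and $\log t\le t$ give
\[
\EE[\Gamma_M]\le d\log(M+1)+2M\le d\log d+4M.
\]
For large $C$ we have $d\log d\le ns_+$, and so $\EE[\Gamma_M]\le n\min\{M,s_+\}+4M$. Summation by parts yields
\[
\EE\Big[\sup_q\sum_ip_i\log(2^nq(x_i))\Big]\le\sum_M(p_M-p_{M+1})\,\EE[\Gamma_M]\le n(1-\tau_{s_+}(p))+4.
\]
The claim follows from $D(p\|q)=n-H(p)-\sum_ip_i\log(2^nq(x_i))$.

3) By Sethuraman's representation~\cite{Seth}, $p$ has the law of $\sum_{j\ge1}V_j\prod_{i<j}(1-V_i)\,\delta_{Y_j}$, where the $V_j$ are $\operatorname{Beta}(1,\alpha_0)$, the $Y_j$ have law $(\alpha_x/\alpha_0)_x$, and all are independent. In this representation $\tau_s(p)\le\prod_{i\le s}(1-V_i)$. Hence
\[
\EE[\tau_s(p)]\le\Big(\frac{\alpha_0}{\alpha_0+1}\Big)^s\le e^{-s/(\alpha_0+1)},
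\]
and the first item gives the upper bound.

For the symmetric prior let $\alpha=\alpha_0/2^n\le1$, and let $\psi$ be the digamma function. The standard moments of the Dirichlet distribution are
\[
\EE\Big[\sum_xp(x)^2\Big]=\frac{\alpha+1}{\alpha_0+1}\le\frac2{\alpha_0},\qquad\EE[H(p)]=\frac{\psi(\alpha_0+1)-\psi(\alpha+1)}{\ln2}\le\log(\alpha_0+1)+1.
\]
By the Cauchy-Schwarz inequality $1-\tau_s(p)\le(s\sum_xp(x)^2)^{1/2}$, so $\EE[\tau_s(p)]\ge1-\sqrt{2s/\alpha_0}$. The second item now gives the lower bound.
\end{proof}

\end{document}
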